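# Multitask ReLU networks trained with weight decay become Gaussian Process regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network trained to optimality with weight decay chooses its hidden units by looking at the labels, so it is not in general a kernel method. Nakhleh, Shenouda and Nowak found that multitask training removes this distinction for one-dimensional inputs. For multivariate inputs their kernel is built from the trained network itself, which leaves open whether a kernel fixed before training exists. We show that it does. For any $N$ inputs in $\mathbb R^d$, order $d\log(e+N/d)$ independent subgaussian tasks force every nearly optimal single-layer network to approximate one Gaussian Process (GP) regressor. Order $d$ tasks are necessary in general. The proof uses an optimality certificate for weight decay, which can be read as the posterior last-layer weights of the infinitely wide multitask Bayesian network. On the sphere we identify the limit as a multitask GP with the arc-cosine kernel, and show that weight decay attains the Bayes error for that prior. We also give an asymptotic version for deep networks, and show that the uniqueness theorem known in dimension one fails in dimension two.

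## 1 Introduction

Weight decay adds the sum of squared weights to the training loss. In a wide ReLU network it acts as a sparsity penalty on the hidden units [3, 4], and the units that survive depend on the labels. GP regression, on the other hand, fixes its features in advance and is linear in the labels. This difference is a standard explanation of why trained networks can outperform kernels [4].

Nakhleh, Shenouda and Nowak [2] discovered that the difference can disappear when a network is trained on several tasks. For scalar inputs, the minimum-norm multitask interpolant is almost always unique and equals a Sobolev kernel interpolant. For multivariate inputs and many tasks, they obtain an approximate equivalence with a kernel problem, but the kernel is determined by the optimal neurons. The main question therefore remains. Is there a kernel, known before training, whose regressor the trained network reproduces? If so, which kernel is it, and how many tasks are needed?

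We answer this question for the squared loss, using a dual certificate, and state the answer in terms of the correspondence of Karthikeyan K, Bharti and Rai [1]. They showed that an infinitely wide multitask Bayesian network is a multitask GP, in which the tasks interact only through last-layer correlations and shared hyperparameters. Our certificate can be read as the posterior mean of the last-layer weights in their network. With many tasks and a suitable prior, its length is almost the same at every hidden unit in use. This is precisely the optimality condition for weight decay. Our contributions are the following.

- For arbitrary inputs, we construct a kernel that does not depend on the realized labels. Trained networks match its regressor once the effective number of tasks is large compared with $d\log(e+N/d)$ (Claim 3). This is optimal up to the logarithm (Claim 6).
- For isotropic tasks on the sphere, we show that the trained network converges to the multitask GP of [1]. The two agree at new inputs to an accuracy finer than the Bayes error of that GP (Claim 4).
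- We prove that deep networks also approach a fixed kernel regressor on the training inputs, for almost every label covariance (Claim 5).
- We show that multivariate minimum-norm interpolants need not be unique, however many tasks there are (Claim 7).

## 2 Notations

There are $T$ tasks with common inputs $x_1,\dots,x_N\in\mathbb R^d$. The labels form a matrix $Y\in\mathbb R^{N\times T}$ with columns $y_t$. For $f:\mathbb R^d\to\mathbb R^T$, the matrix $f(X)$ has rows $f(x_i)$.

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. Squared $L^2$ norms of vector-valued functions are summed over tasks. Positive constants $C,c$ may change from line to line.

Let $h(z)=\max(z,0)$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with uniform distribution $\tau$. A hidden unit $u\in\mathbb S$ has outputs $\phi(u)=(h(u\cdot x_i))_{i\le N}$. A finite positive measure $\mu$ on $\mathbb S$, of mass $|\mu|$, defines

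$$k_\mu(x,x')=\int h(u\cdot x)h(u\cdot x')\,d\mu(u),\qquad K_\mu=\int\phi(u)\phi(u)^\top d\mu(u).$$

## 3 Weight Decay and Kernel Methods

In this section, we review the closest earlier work and the ideas that we borrow.

### 3.1 Kernels that depend on the labels

For vector-valued networks, weight decay is a group lasso over hidden units [5]. A group lasso solution is a ridge regression with a learned kernel [6]. This holds even for $T=1$, so the existence of such a kernel does not make the network linear in the labels. The multivariate result of [2] shows that with many tasks the problem for one task is approximately quadratic, given the optimal neurons. It does not determine those neurons.

### 3.2 Tools from design and sparse recovery

Sagnol and Pauwels [7] related the group lasso to Bayesian A-optimal design. The measure we use is such a design, and its optimality condition is an instance of Kiefer's equivalence theorem [8]. Concentration of dual certificates over many responses has been used for sparse recovery [9, 10]. We use it without any sparsity assumption. Activation patterns and singular value thresholding appear in the convex analysis of vector-output ReLU networks in [11].

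## 4 Multitask Neural Network with Weight Decay

We study $f(x)=\sum_{j=1}^H v_j\,h(u_j\cdot x)$, with shared hidden weights $u_j\in\mathbb R^d$ and last-layer weights $v_j\in\mathbb R^T$. For $\lambda>0$ and a positive definite $T\times T$ matrix $\Omega$, the objective is

$$\tfrac12\|Y-f(X)\|^2+\tfrac\lambda2\sum_j\big(|u_j|^2+v_j^\top\Omega^{-1}v_j\big).\tag{1}$$

Ordinary weight decay is $\Omega=I$. Penalized biases are included by appending a constant to the input. Section 6.4 treats unpenalized ones.

For an $\mathbb R^T$-valued measure $\nu$ on $\mathbb S$, let $f_\nu(x)=\int h(u\cdot x)\,d\nu(u)$, and let $\|\nu\|_\Omega$ be the total variation of $\Omega^{-1/2}\nu$. Put

$$\mathcal L(\nu)=\tfrac12\|Y-f_\nu(X)\|^2+\lambda\|\nu\|_\Omega .$$

A network defines the measure $\nu=\sum_j|u_j|v_j\delta_{u_j/|u_j|}$. By the AM–GM inequality, $\mathcal L(\nu)$ is at most (1), with equality after rescaling each unit. By Carathéodory's theorem, $NT+1$ atoms reproduce the fitted values of any $\nu$ at no greater norm. So the two problems have the same minimum when $H>NT$.

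A *trained network* is any global minimizer of (1) with $H>NT$. More generally, an *$\eta$-minimizer* is a network of any width for which (1) is at most $\min\mathcal L+\eta$.

## 5 Multitask Gaussian Process

Draw the hidden weights independently from $\mu/|\mu|$ and the last-layer weights from $\mathcal N(0,|\mu|\Omega/H)$. As $H\to\infty$, the network converges to the multitask GP with kernel $\Omega\otimes k_\mu$ [1]. This extends Neal's theorem [12] to the model of [13].

With unit noise variance, let $R\in\mathbb R^{N\times T}$ solve $R+K_\mu R\,\Omega=Y$. The posterior mean is $\bar f(x)=\Omega R^\top k_\mu(X,x)$, and $R=Y-\bar f(X)$ is its residual. The posterior mean is itself an infinitely wide network:

$$\bar f=f_{\bar\nu},\qquad d\bar\nu=\Omega^{1/2}p\,d\mu,\qquad p(u)=\Omega^{1/2}R^\top\phi(u).\tag{2}$$

Up to normalization, $p(u)$ is the whitened posterior mean of the last-layer weights of the unit $u$. For every $\nu$,

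$$\langle R,f_\nu(X)\rangle=\int\langle p,\Omega^{-1/2}d\nu\rangle\le\sup_u|p(u)|\;\|\nu\|_\Omega .\tag{3}$$

## 6 Trained Multitask NN as Multitask GP

In this section, we choose the prior $\mu$ and prove that trained networks match the resulting GP. We then compute the kernel on the sphere.

### 6.1 Labels and the prior on hidden units

We assume that the entries of $Y$ are linear combinations of finitely many independent, centered, unit-variance variables with subgaussian norm at most $\beta$. This covers random signs and every centered multitask GP, with or without Gaussian noise. Define the label covariance and the *effective number of tasks* by

$$S=\mathbb E\,YY^\top,\qquad T_*=\inf_{a:\ a^\top Sa>0}\frac{\operatorname{tr}\operatorname{Cov}(Y^\top a)}{\|\operatorname{Cov}(Y^\top a)\|_{op}} .$$

For i.i.d. tasks, $T_*=T$. If the labels follow a linear model of coregionalization with task matrices $\Gamma_m$, then $\operatorname{Cov}(Y^\top a)$ is a nonnegative combination of the $\Gamma_m$. Hence $T_*\ge\min_m\operatorname{tr}\Gamma_m/\|\Gamma_m\|_{op}$.

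For $s>0$, let $\mu_s$ minimize the convex functional

$$\Psi(\mu)=\operatorname{tr}\big[S(I+K_\mu)^{-1}\big]+s^2|\mu| .$$

A minimizer exists because $\Psi$ is weakly continuous and its sublevel sets have bounded mass. It depends on the inputs, $S$ and $s$, but not on the realized labels.

Write $K=K_{\mu_s}$ and $q(u)=\phi(u)^\top(I+K)^{-1}S(I+K)^{-1}\phi(u)$. Adding mass at $u$ changes $\Psi$ at the rate $s^2-q(u)$. Rescaling $\mu_s$ changes it at the rate $\int(s^2-q)\,d\mu_s$. Therefore

$$q(u)\le s^2\ \text{ for all }u,\qquad s^2|\mu_s|=\int q\,d\mu_s=\operatorname{tr}\big[SK(I+K)^{-2}\big]\le\tfrac14\mathbb E\|Y\|^2.\tag{4}$$

### 6.2 The trained network converges to the GP

Throughout, $0<\delta\le1/4$.

**Claim 1: A flat posterior last layer certifies the GP.** *Let $\mu$ be any finite positive measure, $s=\lambda/(1+2\delta)$ and $\mathcal E=s^2|\mu|$. Suppose that*

$$\sup_u|p(u)|\le(1+\delta)s,\qquad\int|p|^2d\mu\ge(1-\delta)^2\mathcal E .$$

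*Then every $\delta\mathcal E$-minimizer $\hat f$, with measure $\hat\nu$, satisfies*

$$\|\hat f(X)-\bar f(X)\|^2\le8\delta\mathcal E,\qquad\|\hat\nu-\bar\nu\|_\Omega\le6s|\mu| .$$

*Proof.* Write $\hat F=\hat f(X)$ and $\bar F=\bar f(X)$. Expanding the square around $\bar F$ gives

$$\tfrac12\|\hat F-\bar F\|^2+\big(\lambda\|\hat\nu\|_\Omega-\langle R,\hat F\rangle\big)=\mathcal L(\hat\nu)-\mathcal L(\bar\nu)+\big(\lambda\|\bar\nu\|_\Omega-\langle R,\bar F\rangle\big).$$

By (3), the bracket on the left is at least $\delta s\|\hat\nu\|_\Omega$.

On the right, write $\langle R,\bar F\rangle=\int|p|^2d\mu=z^2\mathcal E$ with $z\ge1-\delta$. By Cauchy–Schwarz, $\|\bar\nu\|_\Omega=\int|p|\,d\mu\le zs|\mu|$. So the bracket on the right is at most $z(1+2\delta-z)\mathcal E$. This expression decreases for $z\ge1-\delta$, and is therefore at most $3\delta\mathcal E$. Hence

$$\tfrac12\|\hat F-\bar F\|^2+\delta s\|\hat\nu\|_\Omega\le4\delta\mathcal E .$$

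Together with $\|\bar\nu\|_\Omega\le2s|\mu|$, this gives both bounds. ∎

**Claim 2: Many tasks give concentration at all hidden units.** *There are $C,c$, depending only on $\beta$, with the following property. Suppose that*

$$T_*\ge C\delta^{-2}d\log(e+N/d).\tag{5}$$

*Then for each fixed $N\times N$ matrix $M$, with probability at least $1-2e^{-c\delta^2T_*}$, every vector $a=M\phi(u)$ with $u\in\mathbb S$ satisfies*

$$\big||Y^\top a|^2-a^\top Sa\big|\le\delta\,a^\top Sa .$$

*Proof.* For a fixed $a$, write $Y^\top a=Q\xi$, where $\xi$ has independent subgaussian coordinates. Then $\|Q\|^2=a^\top Sa\ge T_*\|Q\|_{op}^2$. The Hanson–Wright inequality [14] gives

$$\Pr\Big(\big||Q\xi|^2-\|Q\|^2\big|>\tfrac\delta2\|Q\|^2\Big)\le2\exp\big(-c\delta^2\|Q\|^2/\|Q\|_{op}^2\big)\le2e^{-c\delta^2T_*}.$$

By Sauer's lemma, there are at most $(e+eN/d)^d$ activation sets $\{i:u\cdot x_i>0\}$. For each of them, $\phi(u)$ is a linear function of $u$. So the vectors $M\phi(u)$ lie in at most that many subspaces of dimension at most $d$.

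Equip each subspace with the form $a^\top Sa$. Its null vectors satisfy $Y^\top a=0$ almost surely, so they can be factored out. The unit sphere then has a $\frac14$-net of at most $9^d$ points. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on such a net [15]. A union bound over all the nets, together with (5), finishes the proof. ∎

**Claim 3: Trained networks match a fixed GP regressor.** *Let $\Omega=I$, and let the inputs and $\lambda>0$ be arbitrary. Put $s=\lambda/(1+2\delta)$, $\mu=\mu_s$ and $\mathcal E=s^2|\mu|$, so that*

$$\bar f_t(x)=k_\mu(x,X)(I+K_\mu)^{-1}y_t .$$

*Under (5), with probability at least $1-2e^{-c\delta^2T_*}$, every trained network, and every $\delta\mathcal E$-minimizer, satisfies*

$$\|\hat f(X)-\bar f(X)\|^2\le8\delta\mathcal E\le2\delta\,\mathbb E\|Y\|^2.\tag{6}$$

*Suppose further that the $N\ge2$ inputs are i.i.d. from a distribution $\rho$ on the unit ball, and that the label assumptions hold given the inputs. Then, outside an additional event of probability $1/N$,*

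$$\|\hat f-\bar f\|_{L^2(\rho)}^2\le\big(12\delta+C|\mu|\log^3N\big)\,\mathcal E/N.\tag{7}$$

*Proof.* Apply Claim 2 with $M=(I+K_\mu)^{-1}$. It gives $(1-\delta)q\le|p|^2\le(1+\delta)q$ on all of $\mathbb S$. By (4), the hypotheses of Claim 1 hold, and (6) follows. Appendix A deduces (7). ∎

### 6.3 The kernel on the sphere

For isotropic tasks, the prior can be taken uniform. Let $k=k_\tau$, which is a multiple of the arc-cosine kernel [16].

Fix $d\ge2$ and $B\ge1$. Fix a rotation-invariant covariance function $k^*$ on $\mathbb S$ such that $Bk-k^*$ is positive semidefinite. Let the inputs be i.i.d. from $\tau$. Let $Y$ be $f^*(X)$ plus independent standard Gaussian noise, where $f^*\sim\mathcal{GP}(0,\Gamma\otimes k^*)$. Assume that $\Gamma$ and $\Omega$ commute and have eigenvalues in $[1/B,B]$.

**Claim 4: The limit is the multitask GP with kernel $\Omega\otimes k$.** *Let $\bar f$ be the posterior mean of that GP. Suppose that $N\to\infty$ and $T/\log N\to\infty$. There are deterministic $\lambda=(1+o(1))s$, with $s$ given in (11), such that uniformly over trained networks,*

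$$\tfrac1T\|\hat f-\bar f\|^2_{L^2(\tau)}=o_P\big(N^{-3/(d+2)}\big).$$

*If $\Gamma=\Omega$ and $k^*=k$, so that $\bar f$ is the Bayes estimator, then*

$$\|\hat f-f^*\|_{L^2(\tau)}^2\big/\|\bar f-f^*\|_{L^2(\tau)}^2\to1\quad\text{in probability.}$$

The proof is in Appendix B.

### 6.4 Some observations

**What is shared.** In Claim 3, the predictor for task $t$ uses only the labels $y_t$. The other tasks enter only through $S$, which sets the prior $\mu$. In Claim 4, if $\Omega$ is a multiple of the identity, the tasks are fitted separately even when $\Gamma$ correlates them. Labels pass between tasks when the last-layer penalty is correlated. Thus the description of sharing in [1] also holds, in this regime, for networks whose hidden layer is fully optimized.

**The scale $\mathcal E$.** By (4), $\mathcal E$ is the expected squared kernel norm of $\bar f$. If $S=T(I+K_\mu)$, it equals the total posterior variance at the training inputs. Note also that (5) allows $T\ll N$. The matrix $YY^\top$ then has rank far below $N$, so (6) is not a consequence of estimating $S$.

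**Unpenalized parameters.** The model in [2] has free hidden biases and a free affine skip connection. Let $\Pi$ project $\mathbb R^N$ orthogonally away from the affine functions. Replace $Y$ by $\Pi Y$, and replace $\phi(u)$ by $\Pi(h(u\cdot x_i+b))_i$ with $|b|\le\max_i|x_i|$. Larger biases give the zero vector. This family is compact, and the counting in Claim 2 holds with $d+1$ in place of $d$. So (6) holds for that model too, with a free affine term in the regressor.

**Interpolation.** Suppose that $\Omega=I$, that $S\succ0$, and that the $\phi(u)$ span $\mathbb R^N$. Let $\mu$ minimize $\operatorname{tr}(SK_\mu^{-1})$ over probability measures, with value $s^2$, and take $R=K_\mu^{-1}Y$ in (2). The argument for (4) gives $\mathbb E|p(u)|^2\le s^2=\int\mathbb E|p|^2d\mu$. By (3), every interpolating $\nu$ has

$$\|\nu\|_I\ge\frac{\int|p|^2d\mu}{\sup|p|},\qquad\text{while}\qquad\|\bar\nu\|_I\le\Big(\int|p|^2d\mu\Big)^{1/2}.$$

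On the event of Claim 2 with $M=K_\mu^{-1}$, the fixed-kernel interpolant therefore has norm at most $1+2\delta$ times the minimum.

## 7 Deep Trained Multitask NN as GP

In this section, we consider $f(x)=V^\top h(W_L\cdots h(W_1x))$ with any fixed hidden widths. We use the squared loss and the penalty $\frac\lambda2(\|V\|^2+\sum_l\|W_l\|^2)$. We fix the inputs and $\lambda_0>0$, and set $\lambda=\lambda_0T^{L/(L+1)}$. Write $\hat S=YY^\top/T$.

**Claim 5: Deep networks approach a fixed kernel regressor.** *For Lebesgue-almost every positive definite $N\times N$ matrix $S_0$, there are a kernel matrix $K_0$ and constants $C_0,\epsilon_0>0$, independent of $T$, with the following property. If $\|\hat S-S_0\|\le\epsilon_0$, then every global minimizer satisfies*

$$\|\hat f(X)-K_0(I+K_0)^{-1}Y\|\le C_0\|\hat S-S_0\|\,\|Y\|.$$

*For i.i.d. tasks with second moment $S_0$ and finite fourth moments, the relative error is $O_P(T^{-1/2})$.*

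*Proof.* Divide every weight matrix by $T^{1/(2L+2)}$ and the labels by $\sqrt T$. By homogeneity, the objective becomes $T$ times the same objective with $\lambda_0$ in place of $\lambda$.

Let $\Phi_W$ be the matrix of last hidden layer outputs, and put $M_W=(I+\Phi_W\Phi_W^\top/\lambda_0)^{-1}$. Minimizing over $V$ is GP regression with independent last-layer priors. In the original units it gives $\hat f(X)=Y-M_WY$. The hidden weights then attain $\mathcal V(\hat S)$, where

$$\mathcal V(S')=\min_W\Big\{\operatorname{tr}(S'M_W)+\lambda_0\sum_l\|W_l\|^2\Big\}.$$

This is a finite concave function on symmetric matrices. Each minimizer $W$ gives a supergradient $M_W$.

By Alexandrov's theorem, a finite concave function has a second-order Taylor expansion at almost every point. At such a point $S_0$, the gradient $M_0$ equals $M_W$ for every minimizer $W$. So $M_0=(I+K_0)^{-1}$ for a kernel matrix $K_0$. For small $Z$,

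$$|\mathcal V(S_0+Z)-\mathcal V(S_0)-\langle M_0,Z\rangle|\le C\|Z\|^2 .$$

Let $M$ be a supergradient at $S_0+Z$, and let $\|Z'\|=\|Z\|$. From $\mathcal V(S_0+Z+Z')\le\mathcal V(S_0+Z)+\langle M,Z'\rangle$ we get $\langle M_0-M,Z'\rangle\le5C\|Z\|^2$. Hence $\|M-M_0\|\le5C\|Z\|$. Taking $Z=\hat S-S_0$ proves the bound, and Chebyshev's inequality gives the rate. ∎

## 8 Limits of the Equivalence

In this section, we give two examples that can be solved exactly.

### 8.1 Number of tasks

**Claim 6: Order $d$ tasks are necessary.** *Let $d\ge2$, $T\ge128$ and $\Omega=I$. There are at most $2d$ inputs, i.i.d. Gaussian tasks, and $\lambda>0$ such that every trained network and every deterministic matrix $M$ satisfy*

$$\mathbb E\|\hat f(X)-MY\|^2\ge c\min(1,d/T)\,\mathbb E\|Y\|^2 ,$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $r=\min(d,\lfloor T/64\rfloor)$ and $\lambda=\sqrt T/2$. Take the inputs $e_1,\dots,e_r$ with labels $G$, an $r\times T$ standard Gaussian matrix. Take also the inputs $-e_1,\dots,-e_r$ with labels $-G$.

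Write the fitted values on the two halves as $F+F'$ and $-F+F'$. Since $h(z)-h(-z)=z$, we have $\|\nu\|_I\ge2\|F\|_*$. Thus

$$\mathcal L(\nu)\ge\|G-F\|^2+\|F'\|^2+2\lambda\|F\|_* .$$

Equality holds, with $F'=0$, for the network that uses two opposite units for each singular vector of $F$. So the optimal $F$ is obtained by replacing each singular value $\sigma_i$ of $G$ by $(\sigma_i-\lambda)_+$.

The first half of $MY$ has the form $M'G$. The best choice of $M'$ is $\mathbb E[FG^\top]/T$, which equals $aI$ for some scalar $a$ by orthogonal invariance.

With probability at least $1-2e^{-z^2/2}$, all $\sigma_i$ lie within $\sqrt r+z$ of $\sqrt T$ [15]. Taking $z=3\sqrt T/8$, they lie in $[\sqrt T/2,\,3\sqrt T/2]$ outside an event of probability $2e^{-9}$. Let $\bar\sigma$ be their mean, and let $Z=\sum_{i\ne j}(GG^\top)_{ij}^2$. On the good event, minimizing over $a$ gives

$$\|F-aG\|^2\ge\frac{\lambda^2r\sum_i(\sigma_i-\bar\sigma)^2}{\sum_i\sigma_i^2}\ge\frac{\sum_i(\sigma_i^2-\bar\sigma^2)^2}{81T}\ge\frac Z{81T}.$$

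Now $\mathbb EZ=r(r-1)T$. Each off-diagonal entry of $GG^\top$ has fourth moment $3T(T+2)$, so $\mathbb EZ^2\le4(\mathbb EZ)^2$. By Cauchy–Schwarz, the bad event carries less than half of $\mathbb EZ$. The expected error is therefore at least $r(r-1)/162$, while $\mathbb E\|Y\|^2=2rT$. ∎

### 8.2 Uniqueness

Here we use the model of [2]. The network interpolates with minimal $\frac12\sum_j(|u_j|^2+|v_j|^2)$, and its biases and affine skip connection are free.

**Claim 7: Uniqueness fails in dimension two.** *Take the inputs $0,\pm e_1,\pm e_2$ with independent standard Gaussian labels. With probability tending to one as $T\to\infty$, there are two minimum-norm interpolants whose values at $(1,1)$ are at distance at least $c\sqrt T$.*

*Proof.* Let $\Delta\in\mathbb R^{2\times T}$ have rows $y(e_i)+y(-e_i)-2y(0)$. A network can be completed to an interpolant by an affine term exactly when it has these second differences.

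The unit $h(u\cdot x+b)$ has second differences $(|u_i|-|b|)_+$, which form a vector of length at most $|u|$. So every interpolant costs at least $\|\Delta\|_*$.

We have $\Delta\Delta^\top/T\to\left(\begin{smallmatrix}6&4\\4&6\end{smallmatrix}\right)$. Hence, with probability tending to one, $M=(\Delta\Delta^\top)^{1/2}$ is invertible and has positive entries of order $\sqrt T$. Its Cholesky decomposition $M=u_1u_1^\top+u_2u_2^\top$ has nonnegative vectors. Both entries of $u_1=(a,a')$ are of order $T^{1/4}$.

Put $v_j=\Delta^\top M^{-1}u_j$ and use zero biases. Then $|v_j|=|u_j|$ and $\sum_ju_jv_j^\top=\Delta$. The cost is $\operatorname{tr}M=\|\Delta\|_*$, so this network is optimal.

Replacing $u_1$ by $(a,-a')$ changes neither the cost nor the second differences. At a point $(z_1,z_2)$, the two interpolants differ by

$$\tfrac12v_1\big(|az_1+a'z_2|-|az_1-a'z_2|\big).$$

At $(1,1)$ this has length $|v_1|\min(a,a')\ge c\sqrt T$. ∎

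## 9 Conclusion and Future Work

With enough diverse tasks, a single-layer ReLU network trained with weight decay is a GP regressor whose kernel is known before training. The number of tasks required is the input dimension, up to a logarithm. On the sphere, the regressor is the posterior mean of the infinitely wide Bayesian network.

We do not know whether the logarithm is needed for the bound $2\delta\,\mathbb E\|Y\|^2$ in (6). The deep result holds at fixed $N$, concerns the training inputs, and does not bound the number of tasks. All our statements concern exact or approximate minimizers of the squared loss. Other losses, and the time gradient descent needs to reach such minimizers, are left for future work.

## Appendix A: Predictions at New Inputs

We use Theorem 1 of [17] for the loss $g^2$, followed by the AM–GM inequality. Let $\mathcal G$ be a class of functions bounded by $b$. With independent random signs $\xi_i$, let

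$$\mathfrak R=\sup_{x_1,\dots,x_N}\mathbb E\sup_{g\in\mathcal G}\frac1N\Big|\sum_i\xi_ig(x_i)\Big|.$$

For i.i.d. inputs, with probability at least $1-1/N$, every $g\in\mathcal G$ satisfies

$$N\|g\|_{L^2}^2\le\tfrac32\sum_ig(x_i)^2+C\big(N\mathfrak R^2\log^3N+b^2\log N\big).\tag{8}$$

By Minkowski's inequality, the coordinates $\nu_t$ of a vector measure satisfy

$$\sum_t\|\nu_t\|_{TV}^2\le\|\nu\|_I^2.\tag{9}$$

### A.1 Proof of (7)

Let $\mathcal G_1$ be the class of scalar networks $f_\nu$ with $\|\nu\|_{TV}\le1$. On the unit ball we may take $b=1$, and the contraction inequality gives $\mathfrak R\le2/\sqrt N$. Apply (8) to each normalized coordinate of $\hat\nu-\bar\nu$, and sum using (9). This gives

$$N\|\hat f-\bar f\|_{L^2}^2\le\tfrac32\|\hat f(X)-\bar f(X)\|^2+C\log^3N\,\|\hat\nu-\bar\nu\|_I^2 .$$

The two bounds of Claim 1 now give (7). ∎

### A.2 A sharper bound on the sphere

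Fix $d\ge2$ and let the inputs be uniform. We show that there are $\eta_N\to0$ such that, for large $N$, with probability at least $1-1/N$,

$$N\|g\|_{L^2}^2\le2\sum_ig(x_i)^2+\eta_N\qquad\text{for all }g\in\mathcal G_1.\tag{10}$$

Let $\mathcal G=\{g\in\mathcal G_1:N\|g\|_{L^2}^2\le1\}$. Every $g\in\mathcal G_1$ is 1-Lipschitz. If $|g|$ reaches the value $a$, then $|g|\ge a/2$ on a cap of measure at least $ca^{d-1}$. So $\mathcal G$ is bounded by $b=CN^{-1/(d+1)}$.

To bound $\mathfrak R$, fix any inputs on the sphere. Take an $\epsilon$-net of $\mathbb S$ with at most $(3/\epsilon)^d$ points, and let $\Pi$ project onto the span of their vectors $\phi(u)$. For $g\in\mathcal G$,

$$|\langle\xi,g(X)\rangle|\le b\sqrt N\,|\Pi\xi|+\sup_u|\langle(I-\Pi)\xi,\phi(u)\rangle| .$$

The last process vanishes on the net and has subgaussian increments of size $\sqrt N|u-u'|$. Dudley's bound for its modulus of continuity gives

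$$\sqrt N\,\mathfrak R\le b\,(3/\epsilon)^{d/2}+C\epsilon\sqrt{\log(1/\epsilon)} .$$

With $\epsilon=b^{1/d}$, the right side is $O(N^{-c})$. By (8), the bound (10) holds on $\mathcal G$, with $\frac32$ in place of $2$.

Any other $g\in\mathcal G_1$ can be scaled down so that $N\|g\|_{L^2}^2=1$. Once $\eta_N\le\frac14$, the scaled function has $\sum_ig(x_i)^2\ge\frac12$. Scaling back proves (10). ∎

## Appendix B: Proof of Claim 4

Constants in this appendix may depend on $d$ and $B$. Rotate the tasks so that $\Omega$ and $\Gamma$ are diagonal, with entries $\omega_t$ and $\gamma_t$. This preserves the form of (1), the noise and the $L^2$ norms. Take $\mu=\tau$.

Let $K$ and $K^*$ be the Gram matrices of $k$ and $k^*$. Given the inputs, the coordinates $p_t(u)$ are independent centered Gaussians with variances $q(u;\omega_t,\gamma_t)$, where

$$q(u;\omega,\gamma)=\omega\,\hat e^\top(I+\gamma K^*)\hat e,\qquad\hat e=(I+\omega K)^{-1}\phi(u).$$

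We first show that $q$ is almost constant in $u$.

### B.1 Population quantities

Let $n_j$ be the dimension of the spherical harmonics of degree $j$, so that $n_j\asymp j^{d-2}$ for $j\ge1$. Expand

$$h(u\cdot x)=\sum_jb_jn_jP_j(u\cdot x),$$

where the $P_j$ are the Gegenbauer polynomials normalized by $P_j(1)=1$. They satisfy $|P_j|\le1$.

The eigenvalues of $k$ are $\kappa_j=b_j^2$. By [4, Appendix D], $\kappa_0$ and $\kappa_1$ are positive, $\kappa_j=0$ for odd $j\ge3$, and $\kappa_j\asymp j^{-d-2}$ for even $j\ge2$. The eigenvalues of $k^*$ satisfy $\kappa_j^*\le B\kappa_j$. Define

$$\ell(\omega,\gamma)=\sum_jn_j\frac{\omega N\kappa_j(1+\gamma N\kappa_j^*)}{(1+\omega N\kappa_j)^2},\qquad s^2=\sum_t\ell(\omega_t,\gamma_t).\tag{11}$$

Put $J=N^{1/(d+2)}$. Splitting the sums at $j=J$ shows that, uniformly in $\omega,\gamma\in[1/B,B]$,

$$D:=\sum_jn_j\frac{\omega N\kappa_j}{1+\omega N\kappa_j}\asymp\ell(\omega,\gamma)\asymp J^{d-1},\qquad D/N\asymp J^{-3}.$$

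Fix $u$ and $\omega$. Let $\psi_x\in L^2(\tau)$ be the function $u'\mapsto\sqrt\omega\,h(u'\cdot x)$, so that $\langle\psi_x,\psi_{x'}\rangle=\omega k(x,x')$. Put

$$\Sigma=\mathbb E\,\psi_x\otimes\psi_x,\qquad A=I+N\Sigma,\qquad\hat A=I+\sum_i\psi_{x_i}\otimes\psi_{x_i}.$$

By rotation invariance, $\|A^{-1/2}\psi_x\|^2=D/N$ for every $x$.

Let $Q$ multiply degree $j$ by $\kappa_j^*/(\omega\kappa_j)$, and by zero when $\kappa_j=0$. Then $\|Q\|_{op}\le B^2$ and $k^*(x,x')=\langle\psi_x,Q\psi_{x'}\rangle$.

Let $g$ minimize $N\,\mathbb E(h(u\cdot x)-\langle g,\psi_x\rangle)^2+\|g\|^2$, and write $e(x)=h(u\cdot x)-\langle g,\psi_x\rangle$. The normal equation is $g=N\,\mathbb E[e(x)\psi_x]$. Solving degree by degree gives

$$\langle g,\psi_x\r\rangle=\sum_j\frac{\omega N\kappa_j}{1+\omega N\kappa_j}\,b_jn_jP_j(u\cdot x),$$

$$\omega\big(N\mathbb Ee^2+\|g\|^2\big)=D,\qquad\omega\big(N\mathbb Ee^2+\gamma\langle g,Qg\rangle\big)=\ell(\omega,\gamma).\tag{12}$$

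The first formula implies

$$\|e\|_\infty\le C+C\sum_{j\ge1}\min\{1,(J/j)^{d+2}\}\,j^{(d-2)/2}\,j^{-2}\le CJ^{(d-2)/2}.$$

Hence $\|e\|_\infty^2\le CD/J$.

### B.2 The variance is flat

The empirical counterpart of $g$ is $\hat g=\sum_i\hat e_i\psi_{x_i}$. It satisfies $\hat e_i=h(u\cdot x_i)-\langle\hat g,\psi_{x_i}\rangle$, and

$$q(u;\omega,\gamma)=\omega\big(|\hat e|^2+\gamma\langle\hat g,Q\hat g\rangle\big).\tag{13}$$

Also $\hat A(\hat g-g)=\zeta$, where $\zeta=\sum_ie(x_i)\psi_{x_i}-g$ has mean zero.

We use Bernstein's inequality in a Hilbert space [18]. A sum of independent centered terms of norm at most $b$ and total variance $v$ has norm at most $C(\sqrt{vz}+bz)$, except with probability $2e^{-z}$. With $z=\log^2N$, this gives

$$\Big|\sum_ie(x_i)^2-N\mathbb Ee^2\Big|\le\frac{CD\log^2N}{\sqrt J}=o(D),\qquad\|A^{-1/2}\zeta\|^2\le\frac{CD^2\log^4N}N=o(D).$$

We also use the intrinsic-dimension Bernstein inequality [19, Theorem 7.7.1], which passes to our operators by finite-rank approximation. Let $Z_i$ be independent, centered and self-adjoint, with $\|Z_i\|_{op}\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $z\ge\|V\|_{op}^{1/2}+b/3$,

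$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_{op}>z\Big)\le\frac{8\operatorname{tr}V}{\|V\|_{op}}\exp\Big(-\frac{z^2/2}{\|V\|_{op}+bz/3}\Big).$$

Apply it to $A^{-1/2}(\hat A-A)A^{-1/2}$, with $b=D/N$, $V=D\,\Sigma A^{-1}$ and $z=\frac12$. Except with probability $CDe^{-cN/D}$,

$$\tfrac12A\preceq\hat A\preceq\tfrac32A.\tag{14}$$

On these events,

$$\|\hat g-g\|^2+\sum_i(\hat e_i-e(x_i))^2=\langle\zeta,\hat A^{-1}\zeta\rangle=o(D).$$

Comparing (12) with (13) gives $q(u;\omega,\gamma)=(1+o(1))\ell(\omega,\gamma)$ for all $\gamma\in[1/B,B]$.

The failure probabilities are smaller than any power of $1/N$. Both $q$ and $\ell$ are $CN^3$-Lipschitz in $(u,\omega)$, since $|\phi(u)|\le\sqrt N$ and $\|K\|_{op},\|K^*\|_{op}\le CN$. A union bound over a net of mesh $N^{-5}$ therefore makes the estimate uniform in $u$, $\omega$ and $\gamma$.

### B.3 Conclusion

Condition on such inputs. Then $|p(u)|^2$ is a sum of $T$ independent squared Gaussians with comparable variances, and its mean is $(1+o(1))s^2$. For $0<\epsilon<1$, it deviates from its mean by more than $\epsilon s^2$ with probability at most $2e^{-c\epsilon^2T}$.

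Since $T/\log N\to\infty$, we may take a union bound over a net of $\mathbb S$ with mesh $N^{-5}$. Between net points,

$$|p(u)-p(u')|\le\sqrt{BN}\,\|Y\|\,|u-u'|,$$

and $\|Y\|\le N\sqrt T$ with probability tending to one. Thus $\sup_u\big||p(u)|/s-1\big|\to0$ in probability.

Choose deterministic $\delta_N\to0$ that bound this supremum with probability tending to one, and set $\lambda=(1+2\delta_N)s$. Claim 1, together with (9) and (10), gives

$$N\|\hat f-\bar f\|_{L^2}^2\le16\delta_Ns^2+36B\eta_Ns^2=o(TJ^{d-1}).$$

Since $J^{d-1}/N=N^{-3/(d+2)}$, this is the first assertion.

Now let $\Gamma=\Omega$ and $k^*=k$. Given the inputs, the errors $\bar f_t-f_t^*$ are independent centered Gaussian elements of $L^2(\tau)$. Their expected squared norms are $\operatorname{tr}(\Sigma\hat A^{-1})$, evaluated at $\omega=\omega_t$. This quantity increases with $\omega$, so (14) at $\omega=1/B$ bounds it below by $cJ^{-3}$.

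By the Paley–Zygmund inequality, each squared norm exceeds half its mean with probability at least $1/12$. By independence, $\|\bar f-f^*\|_{L^2}^2\ge cTJ^{-3}$ with probability tending to one. The first assertion and the triangle inequality complete the proof. ∎
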